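# A compact model for the k-club problem whose integrality gap exponent is optimal for each fixed k ≥ 2, unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract**

The k-club problem asks for a largest node set inducing a subgraph of diameter at most $k$. For $k=3$, Almeida and Carvalho gave a compact model with the same LP strength as the exponentially large node cut set model. For every fixed $k\ge2$, we give a compact model that dominates the node cut set model. On graphs with $n$ nodes, it lowers the worst-case integrality gap from $\Theta(n)$ to at most $n^{\theta_k}$. Here $\theta_k=1/2$ for even $k$, while for odd $k$ the exponent runs through $2/3,\,3/5,\,4/7,\dots$ at explicit thresholds. We prove that, unless P = NP, no polynomial-time computable upper bound attains a smaller exponent. Under the same assumption, this determines the approximability exponent for every odd $k\ge 3$ and rules out a published $O(n^{1/2})$ guarantee for those values. We also prove, unconditionally, that for $k\ge5$ no compact model is LP-equivalent to the node cut set model.

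## 1. Introduction

A set of nodes in an undirected graph is a k-club if every two of its members are joined by a chain of at most $k$ edges that stays inside the set. The notion comes from social network analysis (Mokken, 1979) and has also been applied to biological networks (Balasundaram, Butenko, & Trukhanov, 2005).

Finding a largest k-club is NP-hard (Bourjolly, Laporte, & Pesant, 2002), and many exact methods rely on the LP relaxations of integer models. Almeida and Carvalho (2014) ranked such relaxations for $k=3$ and reached the top of their ranking with a model of polynomial size. We ask how strong the relaxation of an efficiently constructible model can be. Assuming P ≠ NP, we determine the best exponent of its worst-case integrality gap for each fixed $k\ge2$.

Section 2 fixes the notation, Section 3 states the results and relates them to earlier work, and Section 4 recalls the reference models. The new models are built in Section 5 and compared with the earlier ones in Section 6. Section 7 gives the matching lower bound, and Section 8 concludes. Two longer proofs are placed in appendices.

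## 2. Definitions, terminology, and notation

Let $G=(V,E)$ have $n\ge2$ nodes and $m$ edges, and let $k\ge 2$ be fixed. The ball $B(v,l)$ consists of the nodes at distance at most $l$ from $v$. We write $\omega_k(G)$ for the largest size of a k-club, and count the empty set as a k-club. An inequality $\alpha x\le\alpha_0$ is *valid* if the incidence vectors of all k-clubs satisfy it. We put $x(C)=\sum_{v\in C}x_v$.

Every formulation [F] below maximizes $x(V)$. Its LP value is $Z[F]_{LP}$, and $P[F]$ is the projection of its LP feasible set onto the $x$-space. Formulation [F1] *dominates* [F2] if $P[F1]\subseteq P[F2]$ for every graph. They are *LP-equivalent* if equality always holds. A formulation of polynomial size is *compact*. The *gap* of an upper bound $Z(G)\ge\omega_k(G)$ is the maximum of $Z(G)/\omega_k(G)$ over graphs with $n$ nodes. The integrality gap of [F] is the gap of $Z[F]_{LP}$.

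Throughout, $r=\lfloor k/2\rfloor$. Let

$$T(a)=\sum_{l=1}^{a}2^{\lfloor\log_2l\rfloor},$$

so that $T(0),T(1),\ldots=0,1,3,5,9,13,17,21,29,\ldots$ For odd $k$, let $q$ be the largest integer with $T(q)\le r$. Define

$$\theta_k=\frac12\quad(k\text{ even}),\qquad \theta_k=\frac{q+1}{2q+1}\quad(k\text{ odd}).$$

| odd $k$ | 3, 5 | 7, 9 | 11–17 | 19–25 | 27–33 |
|---|---|---|---|---|---|
| $\theta_k$ | 2/3 | 3/5 | 4/7 | 5/9 | 6/11 |

For odd $k$, we have $\theta_k=\frac12+\Theta(k^{-1/2})$.

## 3. Motivation and overview

The first model for the problem was the chain formulation of Bourjolly et al. (2002). It was followed by the recursive formulation of Veremyev and Boginski (2012) and, for $k=3$, by the node cut set formulation [F_S] of Almeida and Carvalho (2012). The central result of Almeida and Carvalho (2014) is that, for $k=3$, a compact enhanced chain formulation [F_EC] is LP-equivalent to [F_S] and dominates the other models they examine.

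Salemi and Buchanan (2020) extended [F_S] to all $k$ under the name *cut-like formulation*. Its constraints can be separated in polynomial time for $k\le4$, whereas separation is NP-hard for $k\ge5$. For $k=2$, Mahdavi Pajouh, Balasundaram, and Hicks (2016) gave further facets, which are also NP-hard to separate.

Our main result is the following.

**Theorem 1.** *Fix $k\ge2$. Formulations [F_L] and [F_LC] of Section 5 have $O(kn^2(n+m))$ variables and constraints, can be built in polynomial time, and satisfy the following.*

*(a) $P[\mathrm{F\_L}]$ consists exactly of the points of $[0,1]^V$ that satisfy every valid inequality with at most two positive coefficients. Formulation [F_LC] dominates [F_L], which dominates [F_S].*

*(b) For $k\le4$, [F_L] and [F_S] are LP-equivalent. For $k\ge5$, every formulation LP-equivalent to [F_S] has $2^{\Omega(n/\log n)}$ inequalities on an infinite family of graphs.*

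*(c) The integrality gap of [F_LC] is at most $n^{\theta_k}$. Those of [F_S] and [F_L] are at least $n/(2k+2)$.*

*(d) Unless P = NP, no polynomial-time computable upper bound on $\omega_k$ has gap $O(n^{\theta_k-\varepsilon})$ for any $\varepsilon>0$.*

In particular, for $k=3$, [F_LC] dominates [F_EC] and reduces its gap from $\Theta(n)$ to at most $n^{2/3}$.

The main new content is (c) and (d) for odd $k$. The flows in (a) are a standard device, and the first sentence of (b) is essentially known. The closest work on the exponent is that of Asahiro, Miyano, and Samizo (2010). Using a largest ball, they obtained approximation ratios $O(n^{1/2})$ for even $k$ and $O(n^{2/3})$ for odd $k$, and they proved $n^{1/2-\varepsilon}$-hardness for all $k\ge2$. The exponent for even $k$ is therefore theirs. We raise their lower bound for every odd $k\ge3$ and reduce their upper bound for every odd $k\ge7$.

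Asahiro, Doi, Miyano, Samizo, and Shimizu (2018) later stated a ratio of $O(n^{1/2})$ for all $k\ge2$. **For odd $k$, that statement is incompatible with (d) unless P = NP.** We do not identify the faulty step in their analysis, and we use nothing from it. The incompatibility already occurs for $k=3$, where the short argument in Section 7 is complete without the appendices.

## 4. Review of the node cut set and enhanced chain formulations

For distinct nonadjacent nodes $i,j$, call $C\subseteq V\setminus\{i,j\}$ an *$i$–$j$ cut set* if it meets every $i$–$j$ chain with at most $k$ edges. The empty set qualifies when no such chain exists. Formulation [F_S] has binary variables $x_v$ and the constraints

$$x_i+x_j\le1+x(C)\qquad\text{for all such } i,j,C.\tag{1}$$

Its integer solutions are the k-clubs. Indeed, if $i,j\in S$ are more than $k$ apart in $G[S]$, then $V\setminus S$ is an $i$–$j$ cut set.

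For $k=3$, [F_EC] replaces (1) by variables for the three-edge chains of each pair. The total value of the chains of that pair through a node $v$ is bounded by $x_v$. Its equivalence with [F_S] follows from the max-flow min-cut theorem (Almeida & Carvalho, 2014, Proposition 2).

## 5. Enhanced formulations for any k ≥ 2

### 5.1. Layered formulation

We use hop-indexed flows, as in Gouveia (1998). Fix a nonadjacent pair $i<j$, omitted from the notation. Introduce a variable $f^l_{uv}\ge0$ for each orientation $(u,v)$ of an edge and each $l\in\{1,\dots,k\}$ such that $u\ne j$, $v\ne i$, and $u=i$ exactly when $l=1$. All other symbols $f^l_{uv}$ stand for zero. Impose

$$\sum_uf^l_{uv}=\sum_wf^{l+1}_{vw}\qquad v\ne i,j,\quad 1\le l\le k,\tag{2}$$

$$\sum_l\sum_uf^l_{uv}\le x_v\qquad v\ne i,j,\tag{3}$$

$$\sum_vf^1_{iv}\ge x_i+x_j-1.\tag{4}$$

Formulation [F_L] consists of (2)–(4) for all nonadjacent pairs, with $x$ binary. A solution of (2) decomposes into $i$–$j$ walks with at most $k$ edges. Conversely, any nonnegative combination of $i$–$j$ chains of that length gives a solution of (2).

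**Proposition 1.** *A point $x\in[0,1]^V$ lies in $P[\mathrm{F\_L}]$ if and only if it satisfies every valid inequality with at most two positive coefficients.*

**Proof.** Let $x\in P[\mathrm{F\_L}]$, and let $\alpha x\le\alpha_0$ be valid with $\alpha_v\le0$ outside a pair $\{i,j\}$. Put $\mu=\max\{0,x_i+x_j-1\}$ and draw a random k-club $S$ as follows.

With probability $\mu$, take $\{i,j\}$ if the two nodes are adjacent. If they are not, take instead the node set of a walk from the flow decomposition, chosen in proportion to its flow. Take $\{i\}$, $\{j\}$ and $\varnothing$ with probabilities $x_i-\mu$, $x_j-\mu$ and $1-x_i-x_j+\mu$.

Nodes $i$ and $j$ belong to $S$ with probabilities $x_i$ and $x_j$. By (3) and (4), any other node $v$ does so with probability at most $x_v$. Hence $\alpha x\le\mathbb E[\alpha(S)]\le\alpha_0$.

For the converse, fix a nonadjacent pair. By LP duality, the maximum fractional packing of $i$–$j$ chains with at most $k$ edges, under inner node capacities $x_v$, has value $\min\sum_{v\ne i,j}c_vx_v$. The minimum is over the vectors $c\ge0$ that give weight at least 1 to the interior of every such chain. For each of them, $x_i+x_j-\sum_{v\ne i,j} c_vx_v\le1$ is valid and has two positive coefficients. The packing therefore has value at least $x_i+x_j-1$, and it yields a solution of (2)–(4). □

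Inequalities (1) have two positive coefficients. Thus [F_L] is a correct formulation and dominates [F_S].

### 5.2. Centre constraints

The next constraints express that a large k-club contains a large ball of radius $r$. The double counting used to prove this is modelled on Ruzsa's triangle inequality (see Tao & Vu, 2006).

**Lemma 1.** *Every graph with $N\ge1$ nodes and diameter at most $k$ has a ball of radius $r$ with at least $N^{1-\theta_k}$ nodes.*

**Proof.** Let $\beta$ be the largest size of a ball of radius $r$. If $k=2r$, then $N\le\beta^2$.

Suppose $k=2r+1$, and let $\delta_l$ be the smallest size of a ball of radius $l$. We claim that, for integers $i,i'\ge0$ with $l=2i+2i'+1\le r$,

$$N\delta_i\delta_{i'}\le\delta_l\,\beta^2.\tag{5}$$

Choose $v$ with $|B(v,l)|=\delta_l$. There are at most $\delta_l\beta^2$ triples $(u,u',w)$ with $u\in B(v,l)$, $u'\in B(u,r)$ and $w\in B(u',r)$.

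Now fix any node $w$. Since $(l-i)+(r-i-i')+(r-i')=k$, a shortest $v$–$w$ chain contains nodes $p,p'$ with

$$\operatorname{dist}(v,p)\le l-i,\qquad \operatorname{dist}(p,p')\le r-i-i',\qquad \operatorname{dist}(p',w)\le r-i'.$$

Every choice of $u\in B(p,i)$ and $u'\in B(p',i')$ gives one of the triples. This proves (5).

Separating even and odd indices in the definition of $T$ gives

$$T(a)=1+2T(\lceil(a-1)/2\rceil)+2T(\lfloor(a-1)/2\rfloor)\qquad(a\ge1).$$

Starting from $\delta_0=1$, induction with (5) yields $\delta_{T(a)}\ge(N/\beta^2)^a$ for $a\le q$. Hence $\beta\ge(N/\beta^2)^q$, that is, $\beta\ge N^{q/(2q+1)}$. □

For each node, compute

$$U_v=\min\Big\{|B(v,k)|,\ \big\lfloor|B(v,r)|^{1/(1-\theta_k)}\big\rfloor\Big\}.$$

Formulation [F_LC] is [F_L] together with

$$0\le z_v\le x_v\quad(v\in V),\qquad \sum_vz_v\le1,\qquad x(V)\le\sum_vU_vz_v.\tag{6}$$

No k-club $S$ is lost. If $S$ is empty, take $z=0$. Otherwise apply Lemma 1 to $G[S]$, let $v$ be the centre obtained, and let $z$ be the unit vector at $v$. Then $|S|\le U_v$, so (6) holds. This completes Theorem 1(a).

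## 6. Comparison of formulations

### 6.1. Comparison of the LP relaxations of [F_L] and [F_S]

Let $k\le4$. Lovász, Neumann-Lara, and Plummer (1978) proved that, for nonadjacent $i,j$, the maximum number of internally disjoint $i$–$j$ chains with at most $k$ edges equals the minimum size of an $i$–$j$ cut set.

Take a rational point $x\in P[\mathrm{F\_S}]$ with common denominator $D$. Apply this theorem after replacing each $v\ne i,j$ by $Dx_v$ nonadjacent twins. By (1), there are at least $D(x_i+x_j-1)$ disjoint chains. Giving each of them flow $1/D$ solves (2)–(4). Since $P[\mathrm{F\_S}]$ has rational vertices, we obtain the following.

**Proposition 2.** *For $k\le4$, [F_L] and [F_S] are LP-equivalent.*

For larger $k$, no compact formulation has this property. The proof is in Appendix A.

**Proposition 3.** *For each fixed $k\ge5$, there are infinitely many graphs for which every polyhedron projecting onto $P[\mathrm{F\_S}]$ needs $2^{\Omega(n/\log n)}$ inequalities.*

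Consequently, the dominance of [F_L] over [F_S] is strict on some graphs for every $k\ge5$.

### 6.2. Comparison of the integrality gaps

The point $x=(\frac12,\dots,\frac12)$, with zero flows, is feasible for the relaxation of [F_L] on every graph. On a path, $\omega_k\le k+1$. The gaps of [F_L] and [F_S] are therefore at least $n/(2k+2)$.

Now let $Z=Z[\mathrm{F\_LC}]_{LP}$ and $\beta=\max_v|B(v,r)|$. A ball of radius $r$ is a k-club, so $\beta\le\omega_k(G)$. Constraints (6) give $Z\le\max_v U_v$, and hence $Z^{1-\theta_k}\le\beta$. As $Z\le n$, we have proved the following.

**Proposition 4.** *For every graph, $Z[\mathrm{F\_LC}]_{LP}\le n^{\theta_k}\beta\le n^{\theta_k}\omega_k(G)$.*

This gives Theorem 1(c). It also shows that a largest ball of radius $r$ is an $n^{\theta_k}$-approximate solution.

## 7. Limits on the strength of polynomial-time bounds

We reduce from the maximum clique problem. Let $H$ have $h$ nodes and clique number $\omega$. Two nodes of $H$ are *compatible* if they are equal or adjacent, and they *conflict* otherwise. Two tuples conflict in a position if their entries in that position conflict.

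The first step of the next proof is a splitting argument familiar from direct products of graphs (see Zhu, 2011). The second resembles the iterated compression of Ben-David, Hrubeš, Moran, Shpilka, and Yehudayoff (2019).

**Lemma 2.** *Let $0\le\kappa\le d$. If no two members of $X\subseteq V(H)^d$ conflict in more than $\kappa$ positions, then $|X|\le h^\kappa((\kappa+1)\omega)^{d-\kappa}$.*

**Proof.** An *$i$-line* is a set of tuples obtained by fixing all entries except the $i$th. Suppose that no two members of $Y\subseteq V(H)^l$ conflict in all $l$ positions. We claim that $Y=Y_1\cup\dots\cup Y_l$, where $Y_i$ has at most $\omega$ points on each $i$-line.

For $l=1$, the set $Y$ is a clique. For $l>1$, let $Y_l$ contain the points of $Y$ that conflict in position $l$ with no point of $Y$ on their own $l$-line. It meets each $l$-line in a clique.

Consider $(y,z),(y',z)\in Y\setminus Y_l$. There is $(y,z')\in Y$ with $z'$ in conflict with $z$. So $y$ and $y'$ cannot conflict in all $l-1$ positions, as otherwise $(y,z')$ and $(y',z)$ would conflict everywhere. Applying induction separately for each last entry $z$ proves the claim.

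We now use induction on $d$, the case $d=\kappa$ being trivial. For $d>\kappa$, apply the claim to the projection of $X$ onto its first $\kappa+1$ positions. This covers $X$ by sets $X_1,\dots,X_{\kappa+1}$ such that deleting position $i$ is at most $\omega$-to-one on $X_i$. Each image lies in $V(H)^{d-1}$ and satisfies the hypothesis. The bound follows. □

Put $(d,\kappa)=(k,r)$ for even $k$ and $(d,\kappa)=(2q+1,q)$ for odd $k$. In both cases $d\theta_k=d-\kappa$.

**Proposition 5.** *For each fixed $k\ge2$ there is a constant $C_k$ such that, given $H$, one can build in polynomial time a graph $G$ with $C_kh^d$ nodes and*

$$\omega^d\le\omega_k(G)\le C_k\,h^\kappa((\kappa+1)\omega)^{d-\kappa}.\tag{7}$$

**Proof for even $k$ and for $k=3$.** Here $d=k$ and $\kappa=r$. Let $G$ be the Cartesian product of $k$ copies of $H$: two tuples are adjacent when they differ in exactly one position, and their entries there are adjacent in $H$.

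If $K$ is a clique of $H$, then $K^k$ is a k-club. Each conflicting position contributes at least 2 to the distance between two tuples. Two members of a k-club therefore conflict in at most $r$ positions, and Lemma 2 gives (7) with $C_k=1$. □

Appendix B proves Proposition 5 for all odd $k$.

**Proof of Theorem 1(d).** Zuckerman (2007) proved that, for every $\eta>0$, it is NP-hard to approximate the clique number of an $h$-node graph within a factor $h^{1-\eta}$.

Suppose that a polynomial-time bound $Z$ has gap $O(n^{\theta_k-\varepsilon})$. On the graph of Proposition 5,

$$\omega^d\le Z=O\big(h^{d-\kappa-d\varepsilon}\,h^\kappa\omega^{d-\kappa}\big)=O\big(h^{d(1-\varepsilon)}\omega^d\big).$$

Thus $Z^{1/d}$ approximates $\omega$ within $O(h^{1-\varepsilon})$, and P = NP. □

Multiplying the value found by an approximation algorithm by its guaranteed ratio gives an upper bound. So, unless P = NP, $\theta_k$ is also the best exponent for polynomial-time approximation of the k-club problem.

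## 8. Conclusions

A compact formulation LP-equivalent to the node cut set model exists exactly when $k\le4$, but a compact formulation that dominates it exists for every $k\ge2$. Adding $n$ centre variables reduces the integrality gap from linear to at most $n^{\theta_k}$. For fixed $k$, and unless P = NP, no polynomial-time relaxation has a smaller exponent, whether it uses extra variables, cutting planes or semidefinite constraints.

These guarantees concern the cardinality objective and the worst case. We have not tested the models computationally, and we do not claim that they imply the facets of Mahdavi Pajouh et al. (2016) with more than two positive coefficients.

## Appendix A. Proof of Proposition 3

The construction follows the idea of the vertex cover reduction for length-bounded cuts of Baier et al. (2010). Let $\mathrm{VC}(H)$ denote the vertex cover polytope. Göös, Jain, and Watson (2018) give an infinite family of $h$-node graphs $H$ for which every extended formulation of the stable set polytope, and hence of $\mathrm{VC}(H)$, has $2^{\Omega(h/\log h)}$ inequalities.

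Let $H'$ have nodes $a_v,m_v,b_v$ and edges $a_vm_v$, $m_vb_v$ for each $v\in V(H)$, and an edge $a_ub_v$ for each edge $uv$ of $H$ with $u<v$. The equations $x_{a_v}+x_{m_v}=x_{m_v}+x_{b_v}=1$ define a face of $\mathrm{VC}(H')$. Its projection onto the $a$-coordinates is $\mathrm{VC}(H)$.

Build $G$ from $H'$ by adding:

- two chains $(i',i_1,i_2)$ and $(j,j_1,j_2)$ on new nodes;
- the edges $i'a_v$, $jb_v$, $i_2m_v$ and $j_2m_v$ for all $v$;
- a new chain with $k-5$ edges from a node $i$ to $i'$, where $i=i'$ if $k=5$.

Then $n=3h+O(k)$. Each edge of $H'$ lies on an $i$–$j$ chain with at most $k$ edges that contains no other node of $H'$. An $i$–$j$ chain using no edge of $H'$ has at least $k+1$ edges. Hence the $i$–$j$ cut sets contained in $V(H')$ are exactly the vertex covers of $H'$.

Fix $x_i=3/4$, $x_j=1/2$, and $x_v=1/4$ on the other added nodes. On $V(H')$, write $x=\xi/4$ and require $0\le\xi\le1$. Constraints (1) then hold automatically for all other pairs, and for cut sets containing an added node. What remains is

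$$Q=\{\xi\in[0,1]^{V(H')}:\ \xi(C)\ge1\text{ for every vertex cover }C\text{ of }H'\}.$$

Adding the nonnegative orthant to $Q$ gives the blocker of the dominant of $\mathrm{VC}(H')$. Since supersets of vertex covers are vertex covers, blocking duality yields

$$\mathrm{VC}(H')=\{y\in[0,1]^{V(H')}:\ \min_{\xi\in Q}y\xi\ge1\}.$$

An extended formulation of $P[\mathrm{F\_S}]$ with $\sigma$ inequalities gives one of $Q$ with $\sigma+O(h)$ inequalities. Replacing the minimum by its LP dual, as in Martin (1991), gives one of $\mathrm{VC}(H')$ with $\sigma+O(h)$ inequalities. Therefore $\sigma\ge2^{\Omega(n/\log n)}$. □

## Appendix B. Proof of Proposition 5 for odd k

Let $k=2r+1$ and $d=2q+1$. We call $1,\dots,d$ *labels* and write $\bar c=d+1-c$, with the same notation for sets of labels.

As in shuffle-exchange networks, a node of $G$ will carry a $d$-tuple, and an edge will rewrite at most one entry, up to a permutation. Suitable walks of length $k$ must rewrite all $d$ entries, although $r$ edges may affect only $q$ of them. Sections B.1 and B.2 arrange this along one walk, and Section B.3 lets such walks start at every node. Sections B.4 and B.5 build and analyse $G$.

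### B.1. A schedule for the labels

Start with $w_l=2^{\lfloor\log_2l\rfloor}$ for $1\le l\le q+1$. The sum is $T(q+1)\ge r+1\ge q+1$. While it exceeds $r+1$, subtract 1 from the first of the largest terms. The reduced term remains at least half the largest. We thus end with integers

$$1=w_1\le\dots\le w_{q+1},\qquad w_l\le2w_{\lfloor l/2\rfloor}\quad(l\ge2).$$

Put $W(j)=w_1+\dots+w_j$. This function is strictly increasing and convex, with $W(0)=0$ and $W(q+1)=r+1$. For $j,j'\ge0$ with $l=j+j'\le q$,

$$W(l+1)\le1+2W(\lceil l/2\rceil)+2W(\lfloor l/2\rfloor)\le1+2W(j)+2W(j').\tag{8}$$

For $0\le i\le q$, define

$$\Lambda(i)=\max_{0\le j\le q-i}\{W(i+j+1)-2W(j)-1\}.$$

Then $\Lambda(i)\ge W(i+1)-1$ and $\Lambda(q)=r$. The function $\Lambda$ is nondecreasing: if $j$ is a maximizer for $i$, use $\max\{j-1,0\}$ for $i+1$. Moreover,

$$\Lambda(i)+\Lambda(q-i)\le r.\tag{9}$$

Indeed, let $j\le q-i$ and $j'\le i$ be the two maximizers. Convexity gives

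$$W(i+j+1)+W(q-i+j'+1)\le W(q+1)+W(j+j'+1),$$

and (8) then gives (9).

For $c\le q+1$, set $a_c=t_c=W(c)$ and $b_c=\Lambda(c-1)$. Extend these sequences to all labels by

$$a_{\bar c}=k-b_c,\qquad b_{\bar c}=k-a_c,\qquad t_{\bar c}=k+1-t_c.$$

The definitions agree at $c=q+1$. The sequences $a$ and $b$ are nondecreasing, and

$$1=t_1<\dots<t_d=k,\qquad t_{q+1}=r+1,\qquad a_c\le t_c\le b_c+1.$$

We need two further inequalities:

$$a_{c+q}-b_c\ge r+1\qquad(1\le c\le q+1),\tag{10}$$

$$a_{c+j}-b_c\le2W(j)+1\qquad(1\le j\le q,\ 1\le c\le d-j).\tag{11}$$

The left side of (10) is $k-\Lambda(q+1-c)-\Lambda(c-1)$, so (9) applies.

Inequality (11) follows from the definition of $\Lambda$ when $c+j\le q+1$, and by reflection when $c\ge q+1$. In the remaining case, write $c=q+1-i$ and $c+j=q+1+i'$. The definition of $\Lambda$ gives $\Lambda(q-i)\ge r-2W(i)$, and likewise for $i'$. Hence

$$a_{c+j}-b_c=k-\Lambda(q-i')-\Lambda(q-i)\le1+2W(i)+2W(i')\le1+2W(j),$$

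where the last step uses convexity and $W(0)=0$.

### B.2. A labelled tree

For an integer $0\le p\le k$, put $D_p(c)=\max\{a_c-p,\ p-b_c\}$. For $1\le j\le q$, the sets $J_j=\{c:D_p(c)\le W(j)\}$ are nested intervals of labels.

We claim that $|J_j|\ge j$. The labels $c'$ with $p-b_{c'}>W(j)$ form an initial segment $\{1,\dots,c\}$. Since $p-b_{\bar j}=p-k+W(j)\le W(j)$, we have $c+j\le d$. If $c=0$, then $a_{c+j}-p\le W(j)$ directly. If $c>0$, the same inequality follows from (11) and $b_c\le p-W(j)-1$. Thus $c+1,\dots,c+j\in J_j$.

By growing an interval one label at a time, we can therefore choose, for each $0<p<k$, a permutation $\pi_p$ of the labels such that

$$\pi_p(\{1,\dots,q\})\text{ is an interval},\qquad D_p(\pi_p(j))\le W(j)\quad(j\le q).\tag{12}$$

Also set $\pi_0(c)=c$ and $\pi_k(c)=\bar c$.

Let $\mathcal T$ be the following tree. Its *spine* is the path $0,1,\dots,k$, on which the edge from $t_c-1$ to $t_c$ has label $c$. At each $0<p<k$, attach a path of $W(q)$ edges, called a *leg*. Its $W(j)$th edge from $p$ has label $\pi_p(j)$, for $j\le q$. All other edges are unlabelled.

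**Lemma 3.** *(i) A subtree containing spine node $p$ and an edge labelled $c$ has at least $D_p(c)$ edges. (ii) A subtree with at most $r$ edges carries at most $q$ distinct labels.*

**Proof.** (i) If the edge is on the spine, the subtree has at least $\max\{t_c-p,\ p-t_c+1\}\ge D_p(c)$ edges. If it is on the leg at $p'$, then by (12) the subtree has at least $|p-p'|+D_{p'}(c)\ge D_p(c)$ edges.

(ii) Among $q+1$ distinct labels, there are $c,c'$ with $c'\ge c+q$. By (12), edges with these labels are not on the same leg. The path that begins with one of these edges and ends with the other is therefore split by a spine node $p$ into two parts, one containing each edge. By (i) and (10), its length is at least $(p-b_c)+(a_{c'}-p)\ge r+1$. □

### B.3. Profiles

A *profile* is a map $\varphi$ from sets of labels to $\{0,\dots,r+1\}$ such that:

- (P1) $\varphi(\varnothing)=0$, and $\varphi(A)\le\varphi(A')+\varphi(A'')$ whenever $A\subseteq A'\cup A''$;
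- (P2) $\varphi(A)=r+1$ whenever $|A|>q$;
- (P3) $\varphi(\{1,\dots,j\})\le W(j)$ for $j\le q$.

There are finitely many profiles. One example is $A\mapsto W(\min\{\max A,q+1\})$, with $\max\varnothing=0$.

Fix profiles $\varphi,\psi$. A *cover of $A$ at $p$* is a triple $(R,A',A'')$ in which $R$ is a subtree of $\mathcal T$ containing spine node $p$, and every label of $A$ occurs on $R$ or belongs to $A'\cup A''$. We require $A'=\varnothing$ unless $0\in R$, and $A''=\varnothing$ unless $k\in R$. The cost of the cover is

$$|E(R)|+\varphi(A')+\psi(\overline{A''}).$$

Let $F_p(A)$ be the smaller of $r+1$ and the least cost of such a cover, and put $\varphi_p(A)=F_p(\pi_p(A))$.

**Lemma 4.** *Each $\varphi_p$ is a profile, with $\varphi_0=\varphi$ and $\varphi_k=\psi$. If adjacent spine nodes $p,p'$ are joined by an edge with label set $L$, possibly empty, then*

$$F_p(A\cup L)\le F_{p'}(A)+1.\tag{13}$$

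**Proof.** The one-node subtree gives $F_0\le\varphi$. Conversely, take a cover of $A$ at 0 of cost at most $r$. Its subtree cannot reach $k$, so $A''=\varnothing$. Let $j$ be the largest label on $R$, or 0 if there is none. For $j>0$, Lemma 3(i) gives $|E(R)|\ge a_j$, which forces $j\le q$. In either case $|E(R)|\ge W(j)\ge\varphi(\{1,\dots,j\})$. By (P1), the cost is at least $\varphi(A)$. Hence $F_0=\varphi$. The same argument, using $D_k(\bar j)\ge a_j$, gives $F_k(A)=\psi(\bar A)$.

The componentwise union of two covers at $p$ costs at most the sum of their costs. This gives (P1) for $\varphi_p$. For $0<p<k$, initial segments of the leg at $p$ give (P3).

For (P2), suppose that $A$ has a cover at $p$ of cost at most $r$. If its subtree contains 0 or $k$, it is also a cover there, so $|A|\le q$ by (P2) for $\varphi$ or $\psi$. Otherwise $|A|\le q$ by Lemma 3(ii).

Finally, adding the edge $pp'$ to the subtree of a cover at $p'$ proves (13). □

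### B.4. The graph

We first build a multigraph $M$ that depends only on $k$. It has $k+1$ nodes for each profile, and $\Phi_s$ denotes the profile of node $s$.

For every ordered pair $(s,s')$ of these nodes, including $s=s'$, apply Lemma 4 to $(\Phi_s,\Phi_{s'})$. Choose nodes $s=s_0,s_1,\dots,s_k=s'$ with $\Phi_{s_p}=\varphi_p$, the inner ones being distinct from each other and from $s,s'$. There are enough copies of each profile to do so. Add $k$ new edges $s_{p-1}s_p$, each with this forward orientation, and call them the *route* from $s$ to $s'$. Routes are edge-disjoint. Each is a path if $s\ne s'$ and a cycle if $s=s'$.

Next, choose a finite group $\Gamma$ and elements $g_e$, for $e\in E(M)$, such that no nonempty reduced word of length at most $k$ in the letters $e^{\pm1}$ evaluates to the identity. The usual proof that free groups are residually finite provides them. On the set of reduced words of length at most $k$, extend the partial map "multiply on the right by $e$" to a permutation $g_e$.

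Let $\mathcal U$ be the family of edge sets of $M$ that contain no whole route. The nodes of $G$ are the triples

$$(s,x,\gamma)\in V(M)\times V(H)^d\times\Gamma^{\mathcal U}.$$

Their number is $C_kh^d$, where $C_k=|V(M)|\,|\Gamma|^{|\mathcal U|}$.

The *reading of $x$ at position $p$* is the tuple $y$ with $y_{\pi_p(c)}=x_c$ for all $c$. For the $p$th edge $e=s_{p-1}s_p$ of each route, join $(s_{p-1},x,\gamma)$ and $(s_p,x',\gamma')$ by an undirected edge whenever:

- (E1) the readings of $x$ at $p-1$ and of $x'$ at $p$ agree in every coordinate $c$ with $t_c\ne p$;
- (E2) all $2d$ entries of $x$ and $x'$ are pairwise compatible;
- (E3) $\gamma'_U=\gamma_Ug_e$ for every $U\in\mathcal U$ containing $e$.

For fixed $k$, this takes polynomial time.

### B.5. Proof of (7)

*Lower bound.* Let $K$ be a maximum clique of $H$. We show that the nodes with $x\in K^d$ form a k-club.

To join $(s,x,\gamma)$ to $(s',x',\gamma')$, follow the route from $s$ to $s'$. At step $t_c$, overwrite coordinate $c$ of the reading by $x'_{\bar c}$. All tuples stay in $K^d$, the last is $x'$, and (E1) and (E2) hold.

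For each $U\in\mathcal U$, some edge of the route lies outside $U$, and (E3) leaves component $U$ unrestricted on that edge. Propagate $\gamma_U$ forwards and $\gamma'_U$ backwards up to it. This satisfies (E3). Hence $\omega_k(G)\ge\omega^d$.

*Upper bound.* We prove the following claim:

> If $(s,x,\gamma)$ and $(s,x',\gamma)$ are at distance at most $k$ in $G$, then $x$ and $x'$ conflict in at most $q$ positions.

Lemma 2, applied for each of the $C_k$ pairs $(s,\gamma)$, then gives (7).

Project a connecting walk of length at most $k$ to a closed walk in $M$, choosing for each step an edge of $M$ that gives rise to it. Let $U$ be the set of edges used.

**Case 1: $U\in\mathcal U$.** By (E3) for component $U$, the word of the closed walk evaluates to the identity. It therefore reduces to the empty word.

Let $\Delta(x,x')$ be the set of positions where two tuples differ. We show by induction that any walk from $(s,x,\cdot)$ to $(s,x',\cdot)$ whose word has length $2l$ and reduces to the empty word satisfies

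$$\Phi_s(\Delta(x,x'))\le l.\tag{14}$$

This is clear for $l=0$. Otherwise the word has the form $e\,\sigma\,e^{-1}\sigma'$, where $e$ is an edge traversed in either direction and $\sigma,\sigma'$ both reduce to the empty word. Suppose that $e$ leads from position $p$ to position $p'$ of its route, and let $L$ be the label set of the corresponding spine edge. Let $x^1,x^2,x^3$ be the tuples reached after $e$, $e\sigma$ and $e\sigma e^{-1}$. By (E1),

$$\pi_p(\Delta(x,x^3))\subseteq\pi_{p'}(\Delta(x^1,x^2))\cup L.$$

By (13) and induction, $\Phi_s(\Delta(x,x^3))\le|\sigma|/2+1$. Also $\Phi_s(\Delta(x^3,x'))\le|\sigma'|/2$. Property (P1) now gives (14).

In our walk $2l\le k$, so $l\le r$. By (P2), $x$ and $x'$ differ in at most $q$ positions.

**Case 2: $U$ contains a route.** A route has $k$ distinct edges, so the walk uses each of them once and uses nothing else. Since the walk is closed, the route is a cycle and the walk goes round it once. Exchanging $x$ and $x'$ if necessary, assume that it runs forwards from position $p$, where $0\le p<k$.

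Let $y^p,\dots,y^k$ be the readings up to the end of the route, and $z^0,\dots,z^p$ the readings from its start back to position $p$. The tuples $y^k$ and $z^0$ are readings of the same node, so $z^0_c=y^k_{\bar c}$. The tuples $y^p$ and $z^p$ are $x$ and $x'$ under the same permutation. It suffices to find $q+1$ coordinates in which they are compatible.

If $p\le r$, take any $c\ge q+1$. Then $t_c>p$ and $t_{\bar c}\le t_c$, so (E1) gives

$$y^p_c=y^{t_c-1}_c,\qquad z^p_c=z^0_c=y^k_{\bar c}=y^{t_c}_{\bar c}.$$

If $p\ge r+1$, take any $c\le q+1$. Then $t_c\le p$ and $t_{\bar c}\ge t_c$, so

$$y^p_c=y^k_c=z^0_{\bar c}=z^{t_c-1}_{\bar c},\qquad z^p_c=z^{t_c}_c.$$

In both situations, $y^p_c$ and $z^p_c$ occur at the two ends of one edge of $G$, and are compatible by (E2). This holds for $q+1$ values of $c$, which proves the claim and Proposition 5. □

## References

Almeida, M. T., & Carvalho, F. D. (2012). Integer models and upper bounds for the 3-club problem. *Networks, 60*, 155–166.

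Almeida, M. T., & Carvalho, F. D. (2014). An analytical comparison of the LP relaxations of integer models for the k-club problem. *European Journal of Operational Research, 232*, 489–498.

Asahiro, Y., Doi, Y., Miyano, E., Samizo, K., & Shimizu, H. (2018). Optimal approximation algorithms for maximum distance-bounded subgraph problems. *Algorithmica, 80*, 1834–1856.

Asahiro, Y., Miyano, E., & Samizo, K. (2010). Approximating maximum diameter-bounded subgraphs. In *LATIN 2010*, LNCS 6034 (pp. 615–626). Springer.

Baier, G., Erlebach, T., Hall, A., Köhler, E., Kolman, P., Pangrác, O., Schilling, H., & Skutella, M. (2010). Length-bounded cuts and flows. *ACM Transactions on Algorithms, 7*, Article 4.

Balasundaram, B., Butenko, S., & Trukhanov, S. (2005). Novel approaches for analyzing biological networks. *Journal of Combinatorial Optimization, 10*, 23–39.

Ben-David, S., Hrubeš, P., Moran, S., Shpilka, A., & Yehudayoff, A. (2019). Learnability can be undecidable. *Nature Machine Intelligence, 1*, 44–48.

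Bourjolly, J.-M., Laporte, G., & Pesant, G. (2002). An exact algorithm for the maximum k-club problem in an undirected graph. *European Journal of Operational Research, 138*, 21–28.

Göös, M., Jain, R., & Watson, T. (2018). Extension complexity of independent set polytopes. *SIAM Journal on Computing, 47*, 241–269.

Gouveia, L. (1998). Using variable redefinition for computing lower bounds for minimum spanning and Steiner trees with hop constraints. *INFORMS Journal on Computing, 10*, 180–188.

Lovász, L., Neumann-Lara, V., & Plummer, M. (1978). Mengerian theorems for paths of bounded length. *Periodica Mathematica Hungarica, 9*, 269–276.

Mahdavi Pajouh, F., Balasundaram, B., & Hicks, I. V. (2016). On the 2-club polytope of graphs. *Operations Research, 64*, 1466–1481.

Martin, R. K. (1991). Using separation algorithms to generate mixed integer model reformulations. *Operations Research Letters, 10*, 119–128.

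Mokken, R. J. (1979). Cliques, clubs and clans. *Quality and Quantity, 13*, 161–173.

Salemi, H., & Buchanan, A. (2020). Parsimonious formulations for low-diameter clusters. *Mathematical Programming Computation, 12*, 493–528.

Tao, T., & Vu, V. H. (2006). *Additive combinatorics*. Cambridge University Press.

Veremyev, A., & Boginski, V. (2012). Identifying large robust network clusters via new compact formulations of maximum k-club problems. *European Journal of Operational Research, 218*, 316–326.

Zhu, X. (2011). The fractional version of Hedetniemi's conjecture is true. *European Journal of Combinatorics, 32*, 1168–1175.

Zuckerman, D. (2007). Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing, 3*, 103–128.
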